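\documentclass[11pt,leqno]{article}
\usepackage[english]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\Indic}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathsf{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Sharp thresholds and convergence rates for\\ birth-and-death P\'olya urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
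We study the allelic counts of a P\'olya urn whose items are both added and removed, for a fixed parameter $\lambda$ and a fixed but arbitrary initial partition. Under any schedule of additions and uniform removals that ignores the block structure, the first $L$ counts approach independent Poisson variables with means $\lambda/i$ in total variation if and only if the sample size divided by $L$ diverges in probability. For the urns of \citet{DRW15}, with birth parameter $\beta$, this gives the exact range of $L$ after $h$ steps, uniformly across the phase transition at $\beta=1/2$. Within that range we compute the leading term of the error. Unless an explicit coefficient vanishes, it has order $L/h$ for fixed $\beta>1/2$ and $L/\sqrt h$ in the critical window. For fixed $\beta<1/2$ the counts converge only along even and odd times, which corrects the earlier limit theorem, and we find the eigenvalues that govern the rate. For an initially empty urn and fixed $L$, we obtain the exact order of convergence for every $(\beta,\lambda)\neq(1,1)$.
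\end{minipage}
\end{center}

\section{Introduction and outline of the results}

In the P\'olya urn of \citet{BM73} with parameter $\lambda>0$, a sample of $n$ items receives an item of a new type with probability $\lambda/(\lambda+n)$, and otherwise a copy of a uniformly chosen item. We call this a \emph{birth step}. Items of equal type form a block. The allelic partition $m=(m_1,m_2,\ldots)$ records the number $m_i$ of blocks of size $i$, and belongs to the set $\cP$ of vectors in $\Z_+^\infty$ with $|m|:=\sum_i im_i<\infty$. After $n$ birth steps from the empty urn, its law is the sampling formula of \citet{E72}, which gives mass $w(m)/v_n(\lambda)$ to each $m$ with $|m|=n$, where
\[
w(m)=\prod_{i\ge1}\Big(\frac{\lambda}{i}\Big)^{m_i}\frac1{m_i!},
\qquad
v_n(\theta)=\frac{\theta_{(n)}}{n!}=[z^n](1-z)^{-\theta},
\]
and $\theta_{(n)}=\theta(\theta+1)\cdots(\theta+n-1)$. \citet{C16} surveys the uses of this formula in genetics, combinatorics and Bayesian statistics.

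The small blocks of an Ewens partition are well understood. Let $Z_i$ be independent Poisson variables with means $\lambda/i$, let $\Pi_L$ be the law of $(Z_1,\ldots,Z_L)$, and put
\[
\rho_L(m)=(m_1,\ldots,m_L),\qquad T_L=\sum_{i\le L}iZ_i,\qquad \tau_L=\E|T_L-\lambda L|.
\]
\citet{ABT92} proved that the total variation distance between the law of the first $L$ counts and $\Pi_L$ vanishes if and only if $L=o(n)$. \citet{AST95} showed that it equals $|1-\lambda|\tau_L/(2n)+o(L/n)$ when $L=o(n/\log n)$. For $\lambda=1$ it decays superexponentially in $n/L$ \citep{AT92}. See \citet{ABT03} for refinements and for the general theory.

\citet{DRW15} added \emph{death steps}, in which a uniformly chosen item is removed. For $\beta\in(0,1]$, their birth-and-death P\'olya urn (B\&D-PU) is the Markov chain $M=\{M(h),h\in\Z_+\}$ on $\cP$ that, from a partition of size $n$, makes a birth step with probability
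\begin{equation}\label{bn}
b_n=\frac{\beta(\lambda+n)}{\beta\lambda+n}=\beta+\frac{\beta(1-\beta)\lambda}{\beta\lambda+n}
\end{equation}
and a death step otherwise. Their main result, Theorem 3.2, concerns the chain started from the empty urn. It states that $M(h)$ converges in the sense of finite-dimensional distributions, to $(Z_1,Z_2,\ldots)$ if $\beta\ge1/2$, and to the reversible law
\begin{equation}\label{mu}
\mu(m)\propto(\beta\lambda+|m|)\Big(\frac{\beta}{1-\beta}\Big)^{|m|}w(m)
\end{equation}
if $\beta<1/2$. No rate is given, and the number of counts is fixed.

The B\&D-PU is the jump chain of the birth, death and immigration model of \citet{KM67}, studied further by \citet{K75} and \citet{T89}. From an empty start, that model has independent Poisson counts at each deterministic time, a property which is lost after a prescribed number of jumps. \citet{GDR20} extended the continuous-time model to the Pitman sampling formula and identified its reversible law, and \citet{P13} diagonalised a family of generators that includes the subcritical one. \citet{CDD07} used urns with deletions to build time-varying mixture models. We are not aware of earlier thresholds or rates for the counts of a B\&D-PU with $\beta<1$.

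In this paper we fix $\lambda>0$ and an arbitrary initial partition $M(0)=m\in\cP$, and study
\[
d_L(h)=\tfrac12\big\|\P(\rho_L(M(h))\in\cdot\,)-\Pi_L\big\|,
\]
where $\|\cdot\|$ is the $\ell^1$ norm. We first show that the special form \eqref{bn} is irrelevant to the Poisson limit. Whatever the law of the sample size process $N$, provided that it is generated without looking at the blocks, $d_L(h)\to0$ if and only if $N(h)/L\to\infty$ in probability. For B\&D-PUs this condition becomes $L=o(\ell(\beta,h))$, where
\begin{equation}\label{ell}
\ell(\beta,h)=
\begin{cases}
\sqrt h+(2\beta-1)h, & \beta\ge1/2,\\[1mm]
\min\{\sqrt h,\,(1-2\beta)^{-1}\}, & \beta<1/2,
\end{cases}
\end{equation}
and both $\beta$ and $L$ may vary with $h$ in any way.

We then find the leading term of the error. For fixed $\beta$ and $L=o(\ell(\beta,h))$,
\[
d_L(h)=
\begin{cases}
\displaystyle\frac{|\kappa(m)|}{2\lambda(2\beta-1)}\,\frac{\tau_L}{h}+o\Big(\frac Lh\Big), & \beta>1/2,\\[4mm]
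\displaystyle\frac{|1-\lambda|\,\Gamma(\lambda/2)}{2\sqrt2\,\Gamma((1+\lambda)/2)}\,\frac{\tau_L}{\sqrt h}+o\Big(\frac L{\sqrt h}\Big), & \beta=1/2,
\end{cases}
\]
where $\tau_L$ has order $L$ and $\kappa(m)$ is given in \eqref{kappa}. The second formula extends, with a different constant, to the window $\beta-1/2\sim\gamma/(2\sqrt h)$. Thus the critical urn has the same limit as the supercritical one but a different range and rate, and its leading term does not depend on the initial partition. For the empty start both coefficients vanish exactly when $\lambda=1$. In that case the error has order $\min\{1,L^2/h\}$ at $\beta=1/2$, while for $1/2<\beta<1$ and fixed $L$ it decays geometrically with a stretched exponential correction.

For fixed $\beta<1/2$ the earlier statement needs a correction. The chain has period two, and we show that even the number of singletons fails to converge in distribution. The law of $M(h)$ approaches instead $\mu$ conditioned on the parity of the sample size. Unless $(1-2\beta)|m|=1+\beta\lambda$, the total variation error has exact order
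\[
\bigg((2+\lambda)\sqrt{\frac{\beta(1-\beta)}{(1+\beta\lambda)(1+(1-\beta)\lambda)}}\;\bigg)^{h},
\]
and we identify the constant. For an empty start and fixed $L$, these results give the exact order of convergence for all $(\beta,\lambda)$ except $(1,1)$, which is the classical case of uniform permutations. For the nonempty initial partitions at which a leading coefficient vanishes, they give only an upper bound on the rate.

Section \ref{sec:schedule} deals with general removal schedules. Section \ref{sec:poisson} derives the threshold and the rates in the Poisson regime, and Section \ref{sec:stationary} treats the stationary regime by a spectral argument. Four technical lemmas are proved in the Appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $e_i$ is the $i$th unit vector. We write $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$, and $Q(F)$ for the integral of a function $F$ against a measure $Q$.

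\section{Urns with a general removal schedule}\label{sec:schedule}

A \emph{schedule} is a random sequence $N=\{N(h),h\in\Z_+\}$ in $\Z_+$ with $N(0)=|m|$ and increments $\pm1$. It need not be Markov. Conditionally on the whole of $N$, the urn starts from $m$, makes a birth step when $N$ increases and makes a death step when $N$ decreases. We again write $M(h)$ for its allelic partition. The B\&D-PU is the case in which $N$ is the Markov chain with upward probabilities \eqref{bn}.

For $m=0$, the law of $M(h)$ given $N$ is an Ewens sampling formula, because these formulas are preserved by both kinds of step. To handle general $m$, we let each initial item $a$ found a \emph{family}, and let a copy of a family member join the same family. Write $s_a(h)$ for the size of this family at time $h$, and $A(h)=\{a:s_a(h)>0\}$. Each surviving initial block is a union of families. The other blocks, created after time $0$, form an allelic partition $X(h)\in\cP$.

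The next result is a discrete analogue of the decomposition by lines of descent in \citet{EG93}. It is also closely related to the commutation relations for up and down steps used by \citet{F09} and \citet{FR25}.

\begin{proposition}\label{prop:families}
Conditionally on $N$ and $A(h)=A$, with $N(h)=n$ and $|A|=k$, the pair $((s_a(h))_{a\in A},X(h))$ has law
\begin{equation}\label{gibbs}
\frac{w(x)}{v_{n-k}(\lambda+k)}\,\Indic\Big\{s_a\ge1\text{ for }a\in A,\ \sum_{a\in A}s_a+|x|=n\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix the schedule. We show by induction that each configuration $(s,x)$ of total size $N(h)$ has probability $c_h(A)w(x)$ at time $h$, where $A$ is the support of $s$. At time $0$ this holds with $c_0$ equal to one on the set of all initial items and zero on its proper subsets. For the induction step we use
\begin{equation}\label{balance}
(x_1+1)\,w(x+e_1)=\lambda w(x),\qquad
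(i+1)(x_{i+1}+1)\,w(x-e_i+e_{i+1})=ix_i\,w(x),
\end{equation}
where $w=0$ off $\cP$. After a birth step from size $n$, summing over the predecessors of $(s,x)$ gives the mass
\[
\frac{c_h(A)w(x)}{\lambda+n}\Big(\sum_{a\in A}(s_a-1)+|x|\Big)=w(x)\,c_h(A)\,\frac{n+1-|A|}{\lambda+n}.
\]
After a death step from size $n$ it gives
\[
\frac{w(x)}{n}\bigg[c_h(A)\Big(\sum_{a\in A}(s_a+1)+\lambda+|x|\Big)+\sum_{a\notin A}c_h(A\cup\{a\})\bigg],
\]
and the factor multiplying $c_h(A)$ equals $n-1+|A|+\lambda$. Both expressions have the required form. Finally $\sum_xw(x)z^{|x|}=(1-z)^{-\lambda}$, so the normalising constant in \eqref{gibbs} is $[z^n]z^k(1-z)^{-k-\lambda}$.
\end{proof}

Let $\nu(h)\in\cP$ be the allelic partition that the initial blocks induce on $A(h)$. By Proposition \ref{prop:families}, the law of $\rho_L(M(h))$ given $\nu(h)=\nu$ and $N(h)=n$ does not depend on the schedule. We denote it by $Q_{\nu,n}$, leaving $L$ implicit. Define also
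\[
\chi(\nu)=(|\nu|+\lambda-1)(\nu_1-\lambda),\qquad
\eta_h=\E\,\frac{\chi(\nu(h))}{N(h)+1},\qquad
\phi(u)=\min\{u,u^2\}.
\]

\begin{theorem}\label{thm:general}
Fix $\lambda>0$ and $m\in\cP$.
\begin{enumerate}[(i)]
\item There is $C=C(\lambda,|m|)$ such that, for every schedule, $h\ge0$ and $L\ge1$,
\[
\Big|\,d_L(h)-\frac{\tau_L}{2\lambda}\,|\eta_h|\,\Big|\le C\,\E\,\phi\Big(\frac{L}{N(h)+1}\Big).
\]
\item Let $h\to\infty$, with $L$ and the schedule allowed to depend on $h$. Then $d_L(h)\to0$ if and only if $N(h)/L\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Translating $\Pi_L$ by $e_i$ gives the law with density $ix_i/\lambda$ with respect to $\Pi_L$. Hence the signed measure $\Sigma_L(x)=(|x|/\lambda-L)\Pi_L(x)$ on $\Z_+^L$ satisfies
\begin{equation}\label{Sigma}
\Sigma_L(F)=\sum_{i\le L}\Pi_L\big(F(\cdot+e_i)-F\big),\qquad \|\Sigma_L\|=\tau_L/\lambda\le2L.
\end{equation}
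Lemma \ref{lem:expansion} in the Appendix shows that, for $|\nu|\le|m|$ and $n\ge|\nu|$,
\begin{equation}\label{expansion}
\Big\|Q_{\nu,n}-\Pi_L-\frac{\chi(\nu)}{n+1}\Sigma_L\Big\|\le C\phi\Big(\frac L{n+1}\Big).
\end{equation}
Averaging over $(\nu(h),N(h))$ proves (i). It also follows from \eqref{Sigma} and \eqref{expansion} that
\begin{equation}\label{crude}
\|Q_{\nu,n}-\Pi_L\|\le C\min\{1,L/(n+1)\},
\end{equation}
which gives sufficiency in (ii).

Suppose now that $N(h)/L$ does not diverge in probability. Along a subsequence it converges in law, on $[0,\infty]$, to a variable $\zeta$ with $\P(\zeta<\infty)>0$. For each $R\in\N$, Lemma \ref{lem:test} provides a function $F$ on $\Z_+^L$ such that
\[
0\le F\le C_R,\qquad \Pi_L(F)=1,\qquad Q_{\nu,n}(F)\le C\,\Indic\{n\ge RL\},
\]
where neither constant depends on $L$, and $C$ does not depend on $R$. Take $R'>R$, and use the last bound when $n<R'L$ and \eqref{crude} otherwise. Along the subsequence,
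\[
\limsup\E F(\rho_L(M(h)))\le C\,\P(R\le\zeta\le R')+\P(\zeta\ge R')+CC_R/R'.
\]
As $R'\to\infty$ the right hand side tends to $C\,\P(R\le\zeta<\infty)+\P(\zeta=\infty)$, which is less than one for large $R$. Since $1-\E F(\rho_L(M(h)))\le C_R\,d_L(h)$, the distance does not vanish.
\end{proof}

The quantity $\eta_h$ has a simple meaning. Proposition \ref{prop:families}, applied to an increasing schedule, shows that $Q_{\nu,n}$ is also obtained by growing $\nu$ to size $n$ without removals. A birth step from size $n$ multiplies $\E M_1-\lambda$ by $(n+\lambda-1)/(n+\lambda)$, so $x_1-\lambda$ has mean $\chi(\nu)/(n+\lambda-1)$ under $Q_{\nu,n}$ for $n\ge1$. As $L/(n+1)^2\le\phi(L/(n+1))$, part (i) remains true with $\E M_1(h)-\lambda$ in place of $\eta_h$. Up to the stated error, the distance for all $L$ counts is therefore determined by the mean number of singletons.

Note also that $\tau_L\asymp L$ for fixed $\lambda$. Indeed the $j$th cumulant of $T_L$ is $\lambda\sum_{i\le L}i^{j-1}\asymp L^j$. The upper bound follows from the variance, and the lower bound from H\"older's inequality applied to the first, second and fourth absolute central moments.

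\section{The Poisson regime}\label{sec:poisson}

From now on $M$ is a B\&D-PU and $N(h)=|M(h)|$. Theorem \ref{thm:general} reduces the Poisson approximation to the behaviour of $N(h)$ and $A(h)$, which is described in Lemma \ref{lem:size}. We begin with the threshold.

\begin{theorem}\label{thm:threshold}
Fix $\lambda>0$ and $m\in\cP$. Let $\beta=\beta_h\in(0,1]$ and $L=L_h\in\N$ be arbitrary sequences, where $d_L(h)$ refers to the chain run for $h$ steps with parameter $\beta_h$. Then, with $\ell$ as in \eqref{ell},
\[
d_L(h)\to0\quad\text{if and only if}\quad L/\ell(\beta,h)\to0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:size}(iii), both $N(h)/\ell(\beta,h)$ and $\ell(\beta,h)/(N(h)+1)$ are tight. Hence $N(h)/L\to\infty$ in probability exactly when $\ell(\beta,h)/L\to\infty$, and Theorem \ref{thm:general}(ii) applies.
\end{proof}

The Poisson limit of \citet{DRW15} is the case of fixed $L$, fixed $\beta\ge1/2$ and $m=0$. The criterion of \citet{ABT92} is the case $\beta=1$, $m=0$.

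To state the rates, put $q=(2\beta-1)/\beta$ for $\beta>1/2$ and, with $0^0=1$,
\begin{equation}\label{kappa}
\kappa(m)=\lambda(1-\lambda-q|m|)+\sum_{i\ge1}im_i\,q(1-q)^{i-1}\big(\lambda+q(|m|-i)\big).
\end{equation}
For $\gamma\in\R$ and a standard Brownian motion $B$, let $Y_\gamma$ be the value at time one of the solution of
\begin{equation}\label{sde}
\ddr Y=(1+\lambda)\,\ddr t+2\sqrt{|Y|}\,(\ddr B+\gamma\,\ddr t),\qquad Y(0)=0 .
\end{equation}
For $\gamma=0$ this is a squared Bessel process. Thus $Y_0$ is chi-squared with $1+\lambda$ degrees of freedom, and $\E Y_0^{-1/2}=\Gamma(\lambda/2)/(\sqrt2\,\Gamma((1+\lambda)/2))$.

\begin{theorem}\label{thm:rates}
Fix $\lambda>0$ and $m\in\cP$, and let $h\to\infty$.
\begin{enumerate}[(i)]
\item If $\beta\in(1/2,1]$ is fixed and $L=o(h)$, then
\[
d_L(h)=\frac{|\kappa(m)|}{2\lambda(2\beta-1)}\,\frac{\tau_L}{h}+o\Big(\frac Lh\Big).
\]
\item If $(2\beta_h-1)\sqrt h\to\gamma\in\R$ and $L=o(\sqrt h)$, then $\E Y_\gamma^{-1/2}<\infty$ and
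\[
d_L(h)=\frac{|1-\lambda|\,\E Y_\gamma^{-1/2}}{2}\,\frac{\tau_L}{\sqrt h}+o\Big(\frac L{\sqrt h}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $l_h=h$ in case (i) and $l_h=\sqrt h$ in case (ii), and put $\xi_h=l_h/(N(h)+1)$. Fix $r$ with $1<r<\min\{2,1+\lambda\}$. By Lemma \ref{lem:size}, $\E\xi_h^r$ is bounded. Since $\phi(u)\le u^r$, the error in Theorem \ref{thm:general}(i) is at most $C(L/l_h)^r\E\xi_h^r=o(L/l_h)$. It remains to find the limit of $l_h\eta_h=\E[\chi(\nu(h))\xi_h]$, where the integrands are uniformly integrable.

In case (ii), Lemma \ref{lem:size}(i) shows that $\xi_h$ converges in law to $Y_\gamma^{-1/2}$ and that $\P(\nu(h)=0)\to1$. The limit is therefore $\lambda(1-\lambda)\E Y_\gamma^{-1/2}$, and the expectation is finite.

In case (i), Lemma \ref{lem:size}(ii) shows that almost surely $\xi_h\to1/(2\beta-1)$ and $\nu(h)\to\nu$, where $\nu$ is obtained by keeping each initial item independently with probability $q$. A block of size $i$ leaves a singleton with probability $iq(1-q)^{i-1}$. Independently of this, the other blocks leave $q(|m|-i)$ items on average. Hence
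\[
\E[\nu_1(|\nu|-1+\lambda)]=\sum_{i\ge1}im_i\,q(1-q)^{i-1}\big(\lambda+q(|m|-i)\big).
\]
Together with $\E|\nu|=q|m|$, this gives $\E\chi(\nu)=\kappa(m)$.
\end{proof}

For $\beta=1$ and $m=0$, part (i) agrees with the formula of \citet{AST95}. The initial partition enters the first constant and not the second, because the initial families can survive forever only when $\beta>1/2$.

Since $\kappa(0)=\lambda(1-\lambda)$, the only degenerate case for an empty start is $\lambda=1$. The error then comes from the rare event that the urn holds $O(L)$ items at time $h$.

\begin{theorem}\label{thm:one}
Let $\lambda=1$ and $m=0$.
\begin{enumerate}[(i)]
\item If $\beta=1/2$, then $d_L(h)\asymp\min\{1,L^2/h\}$, uniformly in $L,h\ge1$.
\item If $\beta\in(1/2,1)$ and $L$ are fixed, then, as $h\to\infty$,
\[
d_L(h)\asymp h^{-5/6}\,\big(4\beta(1-\beta)\big)^{h/2}\exp\Big\{-\tfrac32\big(\pi^2(2\beta-1)^2h\big)^{1/3}\Big\}.
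\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta_n=Q_{0,n}-\Pi_L$ and $\Delta=\E\Delta_{N(h)}$, so that $2d_L(h)=\|\Delta\|$. \citet{AT92} proved that, for $L\le n$, $\|\Delta_n\|$ is bounded by a function of $u=n/L$ whose logarithm is asymptotic to $-u\log u$. Hence for every $K>0$ we have $\|\Delta_n\|\le C_K\edr^{-2Kn/L}$ for all $n\ge0$ and $L\ge1$.

By the Ewens formula with $\lambda=1$, the joint factorial moment of order $(r_1,\ldots,r_L)$ of $Q_{0,n}$ is $\Indic\{\sum_iir_i\le n\}\prod_ii^{-r_i}$. Under $\Pi_L$ the indicator is absent. For $\psi(x)=|x|^2/L^2$, it follows that $Q_{0,n}(\psi^4)\le\Pi_L(\psi^4)\le C$ and
\[
-\Delta_n(\psi)\ge L^{-2}\,\#\{(i,j):1\le i,j\le L,\ i+j>n\}\ge\tfrac12\Indic\{n\le L\}.
\]
The Cauchy--Schwarz inequality gives $|\Delta_n|(\psi^2)\le C\|\Delta_n\|^{1/2}$ and $\Delta(\psi)^2\le\|\Delta\|\cdot|\Delta|(\psi^2)$. Therefore
\begin{equation}\label{twosided}
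c_K\,\frac{\P(N(h)\le L)^2}{\E\,\edr^{-KN(h)/L}}\le d_L(h)\le C_K\,\E\,\edr^{-KN(h)/L}.
\end{equation}

(i) By \eqref{local} in the Appendix, $\P(N(h)=n)\le C(n+1)/h$ for all $n$, with a matching lower bound when $n\le\sqrt h$ has the parity of $h$. For $L\le\sqrt h$, both sides of \eqref{twosided} with $K=1$ thus have order $L^2/h$. For larger $L$, use that $d_L(h)$ is nondecreasing in $L$ and at most one.

(ii) We compute return probabilities by the method of \citet{KM59}. The Pollaczek polynomials, defined by $P_0=1$ and
\[
(n+1)P_{n+1}(y)=2(n+\beta)yP_n(y)-nP_{n-1}(y),
\]
are orthogonal on $[-1,1]$ for the even weight
\[
\varpi(\cos\vartheta)=\frac{\edr^{(2\vartheta-\pi)t}}{\cosh(\pi t)},\qquad t=(\beta-1/2)\cot\vartheta;
\]
see \citet[Section 18.35]{DLMF}. By \eqref{bn}, the function $n\mapsto((1-\beta)/\beta)^{n/2}P_n(y)$ is an eigenfunction of the kernel of $N$ with eigenvalue $2\sqrt{\beta(1-\beta)}\,y$. Iterating $h$ times from $0$ and integrating against $\varpi$ gives
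\begin{equation}\label{return}
G_h:=\P(N(h)=0)=\big(4\beta(1-\beta)\big)^{h/2}\,\frac{\int_{-1}^1y^h\varpi(y)\,\ddr y}{\int_{-1}^1\varpi(y)\,\ddr y}.
\end{equation}
In particular $G_h$ decreases along even $h$.

Let $h'=2\lceil h/2\rceil$. Clearly $\P(N(h)\le1)\ge G_{h'}$. Death steps from nonempty states have probability at least $c_0=(1-\beta)/2$. Hence, for $n$ with the parity of $h$,
\[
\P(N(h)=n)\le c_0^{-n}G_{h+n}\le c_0^{-n}G_{h'}.
\]
Choosing $K$ with $\edr^{-K/L}<c_0$ in \eqref{twosided} yields $d_L(h)\asymp G_{h'}$.

Put $c_1=\pi(2\beta-1)$. On $(0,\pi/2]$ the functions $\vartheta\cot\vartheta$ and $\cot\vartheta-1/\vartheta$ are bounded, so $\varpi(\cos\vartheta)\asymp\edr^{-c_1/\vartheta}$. For even $h$, the integral in the numerator of \eqref{return} therefore has the order of $\int_0^{\pi/2}\vartheta(\cos\vartheta)^h\edr^{-c_1/\vartheta}\ddr\vartheta$. Now $(\cos\vartheta)^h\le\edr^{-h\vartheta^2/2}$, with a matching lower bound for $\vartheta\le h^{-1/4}$. After the substitution $\vartheta=h^{-1/3}u$, Laplace's method at the minimiser $u=c_1^{1/3}$ shows that the integral has order
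\[
h^{-2/3}\int_0^\infty u\,\edr^{-h^{1/3}(u^2/2+c_1/u)}\,\ddr u\asymp h^{-5/6}\exp\Big\{-\tfrac32c_1^{2/3}h^{1/3}\Big\}.
\]
Replacing $h'$ by $h$ changes the resulting estimate by a bounded factor.
\end{proof}

\section{The stationary regime}\label{sec:stationary}

Fix $\beta\in(0,1/2)$. The law $\mu$ in \eqref{mu} is reversible for $M$, by Theorem 3.3 of \citet{DRW15} or directly by \eqref{balance}. The transition operator $\sP$ is thus self-adjoint on $L^2(\mu)$. For $j\ge0$ define
\[
p_j=\frac{j+\beta\lambda}{j+(1-\beta)\lambda},\qquad
z_j=\sqrt{\frac{p_j}{p_0}},\qquad
\sigma_j=\sqrt{\beta(1-\beta)}\;\frac{1+p_j}{\sqrt{p_j}}.
\]
As $p_j$ increases strictly from $\beta/(1-\beta)$ to $1$, $\sigma_j$ decreases strictly from $\sigma_0=1$ to $\sigma_\infty=2\sqrt{\beta(1-\beta)}$. The rate displayed in the Introduction is $\sigma_1^h$.

The size chain alone falls within the theory of random walk polynomials in \citet{AI84}. For the partition-valued chain we relate each eigenvalue to a different continuous-time generator, and count eigenvalues in the manner of the Birman--Schwinger principle.

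\begin{proposition}\label{prop:spectrum}
The spectrum of $\sP$ outside $[-\sigma_\infty,\sigma_\infty]$ consists of the eigenvalues $\pm\sigma_j$, $j\ge0$. The multiplicity of each of $\pm\sigma_j$ is the number of partitions of $j$. The eigenspace of $\sigma_1$ is spanned by
\begin{equation}\label{f}
f(x)=z_1^{|x|}\big(1+\beta\lambda-(1-2\beta)|x|\big),\qquad x\in\cP.
\end{equation}
\end{proposition}

\begin{proof}
Let $U$ and $D$ be the transition operators of a birth and a death step, and write $n$ for the function $x\mapsto|x|$. Then $(\beta\lambda+n)\sP=\beta(\lambda+n)U+(1-\beta)nD$. For $p\in(0,1)$ put
\begin{equation}\label{G}
\cG_pg=p(\lambda+n)(Ug-g)+n(Dg-g),\qquad
\langle g,g'\rangle_p=\sum_{x\in\cP}g(x)g'(x)\,p^{|x|}w(x).
\end{equation}
Fix $j$ and write $p=p_j$, $z=z_j$. The definitions give
\[
\beta z=\frac{(1-\beta)p}{z},\qquad \sigma_j=\frac{(1-\beta)(1+p)}{z},\qquad \lambda\big(p-\beta(1+p)\big)=j(1-p).
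\]
It follows that, for every function $g$ on $\cP$,
\begin{equation}\label{conj}
\begin{split}
(\beta\lambda+n)(\sP-\sigma_j)(z^ng)
&=(1-\beta)z^{n-1}\big[p(\lambda+n)Ug+nDg-(1+p)(\beta\lambda+n)g\big]\\
&=(1-\beta)z^{n-1}\big[\cG_pg+j(1-p)g\big].
\end{split}
\end{equation}

By Lemma \ref{lem:generator}, the Hilbert space of $\langle\cdot,\cdot\rangle_p$ is the orthogonal sum of spaces $\cW_i$, $i\ge0$, on which $\cG_p=-i(1-p)$. Their elements are bounded by polynomials in $n$, and $\dim\cW_i$ is the number of partitions of $i$. For $g\in\cW_j$, the function $z^ng$ lies in $L^2(\mu)$ because $z^2p_0=p<1$. By \eqref{conj} it is an eigenfunction for $\sigma_j$, so the multiplicity is at least $\dim\cW_j$. The space $\cW_1$ is spanned by $n-\lambda p/(1-p)$, and $\lambda p_1/(1-p_1)=(1+\beta\lambda)/(1-2\beta)$. This gives \eqref{f}.

Let $r=\sum_{i<j}\dim\cW_i$, and suppose that the spectral subspace of $\sP$ for $(\sigma_j,\infty)$ has dimension greater than $r$. Then the form $\langle F,(\sP-\sigma_j)F\rangle_{L^2(\mu)}$ is positive definite on a space of dimension $r+1$. Since $\sP$ is bounded, we may truncate a basis and assume that this space consists of finitely supported functions. It contains some $F=z^ng\ne0$ with $g$ orthogonal to $\cW_0,\ldots,\cW_{j-1}$. By \eqref{conj}, the value of the form at $F$ is a positive multiple of $\langle g,\cG_pg+j(1-p)g\rangle_p$. This is nonpositive by Lemma \ref{lem:generator}, a contradiction.

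Hence the eigenfunctions found for $\sigma_0,\ldots,\sigma_{j-1}$ exhaust the spectrum above $\sigma_j$, for every $j$. The negative half follows because multiplication by $(-1)^n$ is unitary and conjugates $\sP$ to $-\sP$.
\end{proof}

For $\varepsilon\in\{0,1\}$ let $\mu_\varepsilon(x)=2\mu(x)\Indic\{|x|\equiv\varepsilon \bmod 2\}$. These are probability measures, since $\mu$ is invariant and every step changes the parity. We let $\rho_\infty$ be the identity on $\cP$.

\begin{theorem}\label{thm:stationary}
Let $\beta\in(0,1/2)$, $\lambda>0$, $m\in\cP$ and $L\in\N\cup\{\infty\}$. For every $h\ge0$, with $\varepsilon\equiv h+|m|\bmod 2$,
\[
\Big|\,\tfrac12\big\|\P(\rho_L(M(h))\in\cdot\,)-\mu_\varepsilon\circ\rho_L^{-1}\big\|-c_{L,\varepsilon}\,|f(m)|\,\sigma_1^h\,\Big|
\le\frac{\sigma_2^h}{2\sqrt{\mu(m)}},
\]
where $f$ is as in \eqref{f} and
\[
c_{L,\varepsilon}=\frac{\|(f\mu_\varepsilon)\circ\rho_L^{-1}\|}{2\mu(f^2)}>0 .
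\]
Moreover $\mu_0(x_1=0)>\mu_1(x_1=0)$, so $M_1(h)$ does not converge in distribution.
\end{theorem}

\begin{proof}
By reversibility, the density of $M(h)$ with respect to $\mu$ is $\sP^h$ applied to $\Indic_{\{m\}}/\mu(m)$, a function of norm $\mu(m)^{-1/2}$. We project on the eigenfunctions $1$, $(-1)^n$, $f$ and $(-1)^nf$. By Proposition \ref{prop:spectrum},
\[
\frac{\P(M(h)=x)}{\mu(x)}=\big(1+(-1)^{h+|m|+|x|}\big)\Big(1+\sigma_1^h\,\frac{f(m)f(x)}{\mu(f^2)}\Big)+r_h(x),
\]
where $r_h$ has norm at most $\sigma_2^h\mu(m)^{-1/2}$ in $L^2(\mu)$, and hence in $L^1(\mu)$. Multiplying by $\mu$ and taking images under $\rho_L$ gives the inequality. For large $i$, $f$ is negative on the set $\{x_1=i\}$, which has positive $\mu_\varepsilon$-measure. So $c_{L,\varepsilon}>0$.

Finally, let $\Psi(z)=\sum_{x:x_1=0}w(x)z^{|x|}=\edr^{-\lambda z}(1-z)^{-\lambda}$. By \eqref{mu}, the difference $\mu_0(x_1=0)-\mu_1(x_1=0)$ is a positive multiple of
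\[
\beta\lambda\Psi(-p_0)-p_0\Psi'(-p_0)=\lambda\Psi(-p_0)\Big(\beta+\frac{p_0^2}{1+p_0}\Big)>0 .\qedhere
\]
\end{proof}

Since $\mu=(\mu_0+\mu_1)/2$, the limit stated in Theorem 3.2(i) of \citet{DRW15} is valid for the average of the laws of $M(h)$ and $M(h+1)$. In that form it holds in total variation, for the whole partition and from every initial state.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{theorem}{0}

In the first two lemmas $k=|\nu|\le n$, the pair $(s,X)$ has law \eqref{gibbs}, and $M$ is the resulting allelic partition. Constants depend only on $\lambda$ and $k$ unless a subscript indicates otherwise. Put $H_L=\sum_{i\le L}1/i$ and
\[
\alpha^{(l)}_r=[z^r]\,(1-z)^{-l}\exp\Big\{\lambda\sum_{i>L}\frac{z^i}{i}\Big\},\qquad S_r^{(l)}=\sum_{i\le r}\alpha_i^{(l)},
\]
both being zero for $r<0$. Differentiating the generating function gives
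\begin{equation}\label{rec}
r\alpha_r^{(l)}=lS^{(l)}_{r-1}+\lambda S^{(l)}_{r-L-1}.
\end{equation}
For $J\subset A$ with $|J|=j$, integers $i_a\ge1$ and $x\in\Z_+^L$, summing \eqref{gibbs} over the remaining coordinates gives
\begin{equation}\label{marginal}
\P\big(s_a=i_a\text{ for }a\in J,\ \rho_L(X)=x\big)=\edr^{\lambda H_L}\,\Pi_L(x)\,\frac{\alpha^{(k-j)}_{n-(k-j)-t}}{v_{n-k}(\lambda+k)},
\qquad t=|x|+\sum_{a\in J}i_a .
\end{equation}
We also use $v_r(\theta)=r^{\theta-1}(1+O(1/r))/\Gamma(\theta)$ for fixed $\theta>0$. The approach through such ratios of coefficients is the conditioning method of \citet{AST95} and \citet{ABT03}, who treat $k=0$.

\begin{lemma}\label{lem:expansion}
Inequality \eqref{expansion} holds for all $L\ge1$ and $n\ge k$, with $C=C(\lambda,k)$.
\end{lemma}

\begin{proof}
Let $K=K(\lambda,k)$ be large. By \eqref{Sigma}, the left hand side of \eqref{expansion} is at most $2+CL/(n+1)$, which suffices if $n<KL$. Assume then $n\ge KL$, and put $r=n-k$ and $\theta=\lambda+k$. We need an error $O(L^2/n^2)$, so $r$, $n$ and $n+1$ are interchangeable in the coefficient of $\Sigma_L$.

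\emph{The new blocks.} We drop the superscript $(k)$. By \eqref{rec}, $1\le S_j/S_{j-1}\le1+\theta/j$ for $j\ge1$. For $j\ge2L$ this gives $1\ge S_{j-L-1}/S_{j-1}\ge1-2\theta L/j$, and a second use of \eqref{rec} yields
\[
S_j/S_{j-1}=1+\theta/j+O(L/j^2).
\]
Let $0\le t\le r/2$ and $j\in\{r-1,r-L-1\}$. For $j-t<i\le j$ we have $i\ge\max\{2L,r/4\}$, so $\log(S_i/S_{i-1})=\theta/r+O((t+L)/r^2)$. Summing over $i$ gives $S_{j-t}/S_j=1-\theta t/r+O((t+L)^2/r^2)$. By \eqref{rec} again,
\begin{equation}\label{ratio}
\frac{\alpha_{r-t}}{\alpha_r}=1+\frac{(1-\theta)t}{r}+O\Big(\frac{(t+L)^2}{r^2}\Big),\qquad 0\le t\le r/2 .
\end{equation}
Next, $\E T_L^2=O(L^2)$, and the factorial moments of \eqref{gibbs} give
\[
\E|\rho_L(X)|^2=\lambda\sum_{i\le L}i\,\frac{v_{r-i}(\theta)}{v_r(\theta)}+\lambda^2\sum_{i,j\le L}\frac{v_{r-i-j}(\theta)}{v_r(\theta)}=O(L^2).
\]
So the set $\{|x|>r/2\}$ has mass $O(L^2/r^2)$ under the law of $\rho_L(X)$, and also under the measure $(1+|x|/r)\Pi_L(x)$. By \eqref{marginal} with $J=\emptyset$ and \eqref{ratio}, the law of $\rho_L(X)$ restricted to $\{|x|\le r/2\}$ equals
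\[
c'\big[(1+(1-\theta)|x|/r)\,\Pi_L(x)+\mathcal E(x)\big],\qquad \|\mathcal E\|=O(L^2/r^2),
\]
for some number $c'$. For $K$ large, comparing total masses gives $c'=1-(1-\theta)\lambda L/r+O(L^2/r^2)$. Hence
\begin{equation}\label{newblocks}
\Big\|\P(\rho_L(X)\in\cdot\,)-\Pi_L-\frac{\lambda(1-\theta)}{n}\Sigma_L\Big\|=O(L^2/n^2).
\end{equation}
This proves the lemma when $k=0$.

\emph{The initial blocks.} For distinct $a,a'\in A$ and $i,j\le L$, \eqref{gibbs} gives
\begin{gather*}
\P(s_a=i)=\frac{v_{r-i+1}(\theta-1)}{v_r(\theta)}=\frac{\theta-1}{n}+O\Big(\frac L{n^2}\Big),\\
\P(s_a=i,\,s_{a'}=j)=\frac{v_{r-i-j+2}(\theta-2)}{v_r(\theta)}=O\Big(\frac1{n^2}\Big).
\end{gather*}
Thus, outside an event of probability $O(L^2/n^2)$, at most one family has size at most $L$. In that case a surviving initial block of size at most $L$ consists of a single family. Let $A_1\subset A$ be the set of the $\nu_1$ items that are alone in their block of $\nu$. Uniformly over $|F|\le1$,
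\[
Q_{\nu,n}(F)=\E F(\rho_L(X))+\sum_{a\in A_1}\sum_{i\le L}\E\big[F(\rho_L(X)+e_i)-F(\rho_L(X));\,s_a=i\big]+O(L^2/n^2).
\]
Given $s_a=i$, the other coordinates have law \eqref{gibbs} with $(k-1,n-i)$ in place of $(k,n)$. By \eqref{newblocks}, the conditional law of $\rho_L(X)$ is then within $O(L/n)$ of $\Pi_L$. By \eqref{Sigma}, the double sum equals $\nu_1(\theta-1)\Sigma_L(F)/n+O(L^2/n^2)$. Adding \eqref{newblocks} gives the coefficient $(\theta-1)(\nu_1-\lambda)/n=\chi(\nu)/n$.
\end{proof}

\begin{lemma}\label{lem:test}
For $R,L\in\N$ let $I=\{RL,\ldots,2RL-1\}$ and $\omega_t=\P(T_L=t)$. Define $F(x)=1/(RL\,\omega_{|x|})$ if $|x|\in I$, and $F(x)=0$ otherwise. Then $\Pi_L(F)=1$, $F\le C_R$, and $Q_{\nu,n}(F)\le C\,\Indic\{n\ge RL\}$.
\end{lemma}

\begin{proof}
The generating function of $T_L$ gives
\begin{equation}\label{omega}
t\,\omega_t=\lambda\sum_{i=1}^L\omega_{t-i}=\lambda\,\P(t-L\le T_L<t).
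\end{equation}
Let $t\in I$ and $\epsilon=1/(2+2\lambda)$. By Markov's inequality, $T'=\sum_{i\le\epsilon L}iZ_i$ is less than $L$ with probability at least $1/2$. We can write $T_L-T'$ as the sum of the first $\mathcal N$ terms of an i.i.d.\ sequence with values in $(\epsilon L,L]$. Here $\mathcal N$ is Poisson with mean in $[\lambda/2,\lambda/\epsilon]$, and $\mathcal N$, $T'$ and the sequence are independent.

On $\{T'<L\}$, add the terms of the sequence to $T'$ one at a time. The last partial sum below $t$ lies in $[t-L,t)$ and uses at most $2R/\epsilon$ terms. The conditional probability that $\mathcal N$ equals this number of terms is at least some $c_R>0$. By \eqref{omega}, $RL\,\omega_t\ge\lambda c_R/4$. So $F$ is well defined, $F\le C_R$ and $\Pi_L(F)=1$.

Clearly $Q_{\nu,n}(F)=0$ if $n<RL$, so let $n\ge RL$. If $|\rho_L(M)|=t$, then $t\le n$, and the set $J$ of families lying in blocks of size at most $L$ satisfies $s_a\le L$ for $a\in J$ and $\sum_{a\in J}s_a+|\rho_L(X)|=t$. Iterating \eqref{omega} gives
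\[
\sum_{i_1,\ldots,i_j=1}^L\omega_{t-i_1-\cdots-i_j}\le(t/\lambda)^j\omega_t .
\]
A union bound over $J$ and \eqref{marginal}, with $l=k-|J|$, therefore yield
\begin{equation}\label{QF}
Q_{\nu,n}(F)\le\frac{C\,\edr^{\lambda H_L}}{n^{\lambda+k-1}}\sum_{l=0}^kn^{k-l}\,\bar\alpha_l,
\qquad \bar\alpha_l=\frac1{RL}\sum_{t\in I}\alpha^{(l)}_{n-l-t}.
\end{equation}

Put $S=S_n^{(0)}$. Evaluating $\exp\{\lambda\sum_{L<i\le n}z^i/i\}$ at $z=1$ shows that $\edr^{\lambda H_L}S\le\edr^{\lambda H_n}\le Cn^\lambda$. In view of \eqref{QF}, it suffices to prove $\bar\alpha_l\le Cn^{l-1}S$. For $l\ge1$ and $r<n$ we have $\alpha_r^{(l)}=\sum_{i\le r}v_{r-i}(l)\alpha_i^{(0)}\le n^{l-1}S$. For $l=0$ and $n\le4RL$ we have $\bar\alpha_0\le S/(RL)\le4S/n$. For $l=0$ and $n>4RL$, every $t\in I$ has $n-t>n/2$, and \eqref{rec} gives $\alpha^{(0)}_{n-t}\le2\lambda S/n$.
\end{proof}

The next lemma uses classical tools. Bessel limits for chains like $N$ go back to \citet{L62}, and the embedding of an urn in a branching process is due to \citet{AK68}.

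\begin{lemma}\label{lem:size}
Fix $\lambda>0$ and $m\in\cP$. Consider B\&D-PUs along any sequence of pairs $(\beta,h)$ with $h\to\infty$, and put $\delta=2\beta-1$.
\begin{enumerate}[(i)]
\item If $\delta\sqrt h\to\gamma\in\R$, then $N(h)^2/h$ converges in law to $Y_\gamma$, $\P(A(h)\neq\emptyset)\to0$, and $\E(\sqrt h/(N(h)+1))^r$ is bounded for each $r\in(0,1+\lambda)$.
\item If $\beta>1/2$ is fixed, then $N(h)/h\to\delta$ almost surely and $\E(h/(N(h)+1))^2$ is bounded. Moreover $A(h)$ eventually equals a random set that contains each initial item independently with probability $\delta/\beta$.
\item In all cases, $N(h)/\ell(\beta,h)$ and $\ell(\beta,h)/(N(h)+1)$ are tight.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with three facts. First, let every item give birth at rate $\beta$ and die at rate $1-\beta$, and let new types immigrate at rate $\beta\lambda$. This process does not explode, and its jump chain is the urn with its families. The families are independent linear birth-and-death processes, and each survives forever with probability $\max\{\delta,0\}/\beta$.

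Second, drive all size chains by the same uniform variables, a step from $n$ being upward when the variable is at most $b_n$. Since $b_n\ge\beta$, the chain $N$ dominates the simple random walk $\underline N$ started at $0$ with upward probability $\beta$. Since $b_n$ is nonincreasing, the difference $N-N'$ of two copies can increase only when it is negative. Hence
\begin{equation}\label{coupling}
N(h)-N'(h)\le\max\{N(0)-N'(0),1\}.
\end{equation}

Third, by \eqref{bn}, the process $V=(N+\beta\lambda)^2$ satisfies
\begin{equation}\label{drift}
\E[V(i+1)-V(i)\mid N(i)]=1+4\beta(1-\beta)\lambda+2\delta\sqrt{V(i)} .
\end{equation}

(i) The increments of $V$ are $1\pm2\sqrt V$. By \eqref{drift}, an increment of $V/h$ from the state $y$ has first and second moments which, multiplied by $h$, converge to $1+\lambda+2\gamma\sqrt y$ and $4y$. The convergence is uniform for bounded $y$, where the increments are $O(h^{-1/2})$. Equation \eqref{sde} is well posed in law from any starting point, since Girsanov's theorem reduces it to the squared Bessel equation. Under these conditions $V(\lfloor h\,\cdot\rfloor)/h$ converges weakly to the solution of \eqref{sde} \citep[Chapter 7, Theorem 4.1]{EK86}. This gives the first claim.

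For the other two, take first $\beta=1/2$ and $N(0)=0$, and put $a=\lambda/2$. We claim that
\begin{equation}\label{exact}
\P(N(h)=n)=(n+a)\,v_n(\lambda)\,u_h(n),\qquad u_h(n)=\frac{h!}{2^h\,j!\,a_{(j+n+1)}},\qquad h=n+2j,
\end{equation}
with $u_h(n)=0$ for $n>h$. This is the classical expansion of a monomial in ultraspherical polynomials, and it can be checked by induction. It holds for $h=0$, and the weights $(n+a)v_n(\lambda)$ are reversible for $N$. So it suffices that $u_{h+1}(n)=b_nu_h(n+1)+(1-b_n)u_h(n-1)$. For $h+1=n+2j$ this reduces to the identity $(n+a)(n+2j)=(n+2a)j+n(a+j+n)$. From \eqref{exact} and $h/2\le j+n\le h$ we get
\begin{equation}\label{local}
\P(N(h)=n)\asymp(n+1)^\lambda\,h^{-\lambda/2}\,2^{-h}\binom hj,\qquad h=n+2j\ge1.
\end{equation}
Here $2^{-h}\binom hj\le h^{-1/2}$, with a matching lower bound when $n\le\sqrt h$.

Thus $\P(N(h)=n)\le C(n+1)^\lambda h^{-(1+\lambda)/2}$. This bound extends to $N(0)=|m|$ by the Markov property, since the chain from $0$ is at $|m|$ at time $|m|$ with positive probability. Summing over $n<\sqrt h$ gives the moment bound at $\beta=1/2$. Also $\P(A(h)\ne\emptyset)\to0$ at $\beta=1/2$, by the first fact.

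In the general case $b_n$ differs from its value at $\beta=1/2$ by $O(h^{-1/2})$, uniformly in $n$. We always have $b_0=1$, and at $\beta=1/2$ the other $b_n$ lie in $[1/2,(1+\lambda)/(2+\lambda)]$. The likelihood ratio of the first $h$ steps with respect to $\beta=1/2$ is therefore a product of $h$ factors $1+O(h^{-1/2})$, each with conditional mean one. Any fixed power of a factor has conditional mean $1+O(1/h)$, so each moment of the ratio is bounded. H\"older's inequality then transfers both claims from $\beta=1/2$, using a slightly larger $r$ for the moment bound.

(ii) Since $N\ge\underline N\to\infty$, we have $b_{N(h)}\to\beta$. The strong law for bounded martingale differences gives $N(h)/h\to\delta$. Hoeffding's inequality gives $\P(N(h)\le\delta h/2)\le\edr^{-\delta^2h/8}$, which implies the moment bound. The last claim is the first fact.

(iii) If $\delta\ge0$, then $\E V(i)$ increases with $i$, and \eqref{drift} gives
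\[
\E V(h)\le V(0)+(1+\lambda)h+2\delta h\sqrt{\E V(h)} .
\]
Hence $\E N(h)\le C(\sqrt h+\delta h)$. If $\delta<0$, then \eqref{drift} gives $\E N(h)\le C\sqrt h$. In this case the law of the size under $\mu$ is a mixture of a negative binomial law and its size-biased version, with mean at most $1+(1+\lambda)\beta/|\delta|$. Taking $N'$ stationary in \eqref{coupling} gives $\E N(h)\le C/|\delta|$. So $\E N(h)\le C\ell(\beta,h)$ in all cases.

For the second sequence we may pass to subsequences along which $\delta\sqrt h$ and $\ell(\beta,h)$ converge in $[-\infty,\infty]$, and assume that $\ell(\beta,h)\to\infty$. A finite limit of $\delta\sqrt h$ is covered by (i). If the limit is $+\infty$, apply Chebyshev's inequality to $\underline N(h)$, which has mean $\delta h$ and variance at most $h$. If the limit is $-\infty$, then eventually $\ell(\beta,h)=1/|\delta|$, and $h_0=\lfloor\delta^{-2}\rfloor$ satisfies $h_0\le h$, $h_0\to\infty$ and $\delta\sqrt{h_0}\to-1$. Start a copy of the size chain from $0$ at time $h-h_0$. By \eqref{coupling}, its value at time $h$ is at most $N(h)+1$. Part (i), applied to this copy, completes the proof.
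\end{proof}

The last lemma is a case of the diagonalisation in \citet[Section 7]{P13}, whose basis of relative dimension functions we use. We include a direct proof.

\begin{lemma}\label{lem:generator}
Let $p\in(0,1)$, and let $\cG_p$ and $\langle\cdot,\cdot\rangle_p$ be as in \eqref{G}. The associated Hilbert space is an orthogonal sum $\bigoplus_{j\ge0}\cW_j$, where $\cW_j$ consists of functions bounded by polynomials in $n$, its dimension is the number of partitions of $j$, and $\cG_p=-j(1-p)$ on $\cW_j$. The space $\cW_1$ is spanned by $n-\lambda p/(1-p)$. If $g$ is finitely supported and orthogonal to $\cW_0,\ldots,\cW_{j-1}$, then $\langle g,\cG_pg\rangle_p\le-j(1-p)\langle g,g\rangle_p$.
\end{lemma}

\begin{proof}
By \eqref{balance}, $\cG_p$ is symmetric on functions bounded by polynomials in $n$. For $\nu\in\cP$ with $|\nu|=k$, let $g_\nu(x)$ be the number of $k$-subsets of the items of $x$ on which the blocks induce $\nu$. These functions are linearly independent, because $g_\nu(x)=\Indic\{x=\nu\}$ for $|x|\le k$. Let $\cV_j$ be the span of those with $k\le j$, and $\cV_{-1}=\{0\}$.

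A death step gives $n(Dg_\nu-g_\nu)=-kg_\nu$. The quantity $(\lambda+n)(Ug_\nu-g_\nu)$ counts the subsets of shape $\nu$ made of the new item and a set $B$ of $k-1$ old items, with weight $\lambda$ for a new type and weight one for each possible parent. Parents outside $B$ contribute $kg_\nu$, as we see by replacing the new item with its parent. New types and parents in $B$ contribute an element of $\cV_{k-1}$. Hence $\cG_p+j(1-p)$ maps $\cV_j$ into $\cV_{j-1}$. By symmetry it vanishes on the orthogonal complement $\cW_j$ of $\cV_{j-1}$ in $\cV_j$. The description of $\cW_1$ follows from $\cG_pn=p\lambda-(1-p)n$.

For completeness of the sum, let $F$ be orthogonal to every $\cV_j$, and fix $\nu$. By the Cauchy--Schwarz inequality,
\[
\Phi(u)=\sum_{|x|\ge k}F(x)\,g_\nu(x)\,p^{|x|}w(x)\,u^{|x|-k}
\]
is analytic for $|u|<p^{-1/2}$. Counting nested pairs of subsets gives $\binom{n-k}{r}g_\nu=\sum_{|\nu'|=k+r}g_\nu(\nu')\,g_{\nu'}$, so $\Phi$ and all its derivatives vanish at $u=1$. Thus $0=\Phi(0)=F(\nu)p^kw(\nu)$, and $F=0$.

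Finally, if $g$ is finitely supported, so is $\cG_pg$. By symmetry, its projection on $\cW_i$ is $-i(1-p)$ times that of $g$. Parseval's identity gives the last claim.
\end{proof}

\end{document}
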